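# Mapping Brownian Excursions to Colored-Noise Trajectories in Integrate-and-Fire Neurons: An Exact Level-Crossing Theory for Smooth Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hazard rate of a leaky integrate-and-fire neuron with Ornstein–Uhlenbeck input noise is determined by a first-passage-time (FPT) problem with a moving boundary. This problem reduces to one stimulus-independent process: integrated Brownian motion conditioned to stay positive between two zeros. We construct this process explicitly from ordinary Brownian excursions. In the limit of vanishing crossing speeds, it is the image of a single Brownian excursion under a deterministic one-to-one map. For positive speeds, it is a sum of such images and cubic arcs. We also obtain an exact counterpart of the second-order decoupling approximation. For every smooth time-dependent stimulus and all positive time constants, the pair function of threshold *tangencies* is determined by a closed quadratic Volterra equation in time alone. Explicit formulas then give the FPT density. The resulting hazard rate is exact for one interval started at the reset with Gaussian initial noise, but it is not local in time.

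## 1 Introduction

Population equations for spiking neurons take a simple form once the hazard rate of a single neuron is known [1]. Biophysical models, however, specify a noisy input current and a hard threshold. To pass from one description to the other, one needs the FPT density for an arbitrary stimulus. Useful approximations exist for white noise [2] and for colored noise [3].

Schwalger [4] approached the colored-noise problem through level crossings. The Wiener–Rice series involves crossing correlations of all orders, and he approximated them by pair correlations, following Stratonovich. He also found that the pair correlation at zero lag is produced by trajectories that graze the threshold. This suggests two questions. Does the hierarchy close *exactly* if crossings are replaced by tangencies? And can the trajectory between two contacts with the threshold be described explicitly? We answer both in the affirmative.

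Published closed-form results concern special cases: integrated Brownian motion [5], also with cubic boundaries [6], one special ratio of time constants [7], and the integrated Ornstein–Uhlenbeck process [8]; see the review [9]. More generally, there are linear integral equations that retain the velocity as a variable [10, 11]. Integrated Brownian motion conditioned to stay positive forever is known as a Doob transform [12].

The closest precursor of our path map comes from Burgers turbulence. Bertoin [13] showed that sticky particles with Brownian initial velocities cluster according to the additive coalescent. The reversed coalescent [14] is a time change of the fragmentation of a Brownian excursion by height [15]. The zero-speed case of our map can be anticipated from these results, although our proof does not use them. To our knowledge, the identification with the conditioned process, the construction for positive speeds and the moving-boundary equation are new. Our splitting at a tangency has a white-noise analogue in Zambotti's integration-by-parts formula [16].

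In Sec. 2, we reduce the FPT problem to a conditioned bridge. We construct this bridge in Sec. 3 and state the closed level-crossing theory in Sec. 4. The proofs are in the Appendix.

## 2 The leaky integrate-and-fire model and its first-passage-time problem

We consider the model of [4],
$$\tau_m\dot V=-V+\mu(t)+\eta,\qquad \tau_s\dot\eta=-\eta+\sqrt{2\tau_s}\,\sigma\,\xi(t),$$
with $\tau_m,\tau_s,\sigma>0$, unit white noise $\xi$ and a stimulus $\mu\in C^\infty(\mathbb R)$. Initially $V(0)=V_R$ lies below the threshold $V_T$, and $\eta(0)$ is Gaussian. Only the first crossing matters, so we omit the reset.

Let $X=\tau_m\sqrt{\tau_s/2}\,(V_T-V)/\sigma$ and $Y=\dot X$. Then
$$dX=Y\,dt,\qquad dY=(F(t)-\Gamma Y-KX)\,dt+dW,\tag{1}$$
where $W$ is a standard Brownian motion and
$$\Gamma=\frac1{\tau_m}+\frac1{\tau_s},\qquad K=\frac1{\tau_m\tau_s},\qquad F=\frac{V_T-\mu-\tau_s\dot\mu}{\sigma\sqrt{2\tau_s}}.$$

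Our reference is the *random acceleration process*, for which $dY=dW$. By Girsanov's theorem and Itô's formula, the law of Eq. (1) on $[s,t]$ has the density
$$\exp\Big(\Theta(s,X_s,Y_s)-\Theta(t,X_t,Y_t)-\int_s^tU(r,X_r,Y_r)\,dr\Big)$$
with respect to this process. Here
$$\Theta=\tfrac12\Gamma(v^2+Kx^2)+(Kx-F)v+(\dot F-\Gamma F)x+\tfrac12\int_0^t(F^2-\Gamma),$$
$$U(t,x,v)=\tfrac12pv^2+\tfrac12qx^2+c(t)x,\tag{2}$$
with $p=\tau_m^{-2}+\tau_s^{-2}$, $q=K^2$ and $c=-(\ddot F-\Gamma\dot F+KF)$.

Throughout, $\tau=t-s$. For $v,w>0$, the *positive bridge* is the random acceleration process pinned at $(0,v)$ at time $s$ and at $(0,-w)$ at time $t$, and conditioned on $X>0$ in between. McKean [5] showed that the time and speed of the first return to $X=0$ from $(0,v)$ have the density $w\,k_0$, where
$$k_0(\tau;v,w)=\frac{\sqrt3}{\pi\tau^2}\,e^{-2(v^2-vw+w^2)/\tau}\operatorname{erf}\sqrt{6vw/\tau}.\tag{3}$$
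Given this time and speed, the path is the positive bridge, by Rice's formula for marked crossings [17, 18]. We define
$$k(s,v;t,w)=k_0(\tau;v,w)\;\mathbb E\exp\Big(-\int_s^tU(r,X_r,\dot X_r)\,dr\Big),\tag{4}$$
with the expectation over the positive bridge. This function is continuous.

Let $\Pi_t(x,v)$ be the Gaussian density of Eq. (1), and let $f_1(t)=\int_0^\infty w\,\Pi_t(0,-w)\,dw$ be the upcrossing rate of $V$. Every upcrossing except the first directly follows exactly one downcrossing. The strong Markov property at the downcrossings therefore gives the FPT density
$$P(t)=f_1(t)-\int_0^t\!ds\iint_{v,w>0}\!dv\,dw\;vw\,\Pi_s(0,v)\,e^{\Theta(s,0,v)-\Theta(t,0,-w)}\,k(s,v;t,w).\tag{5}$$
The hazard rate is $\lambda(t)=P(t)/(1-\int_0^tP)$. The only ingredient of Eqs. (4) and (5) that is not explicit is the positive bridge.

## 3 Mapping Brownian excursions to positive bridges

Let $e\ge0$ be a continuous function on a compact interval, vanishing at its ends. For $0\le y<e(r)$, let $(g_y(r),d_y(r))$ be the component of $\{e>y\}$ that contains $r$. We place a parabola on each component and integrate over the levels:
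$$\boxed{\;\mathcal Te(r)=\int_0^{e(r)}\frac{(r-g_y(r))\,(d_y(r)-r)}{d_y(r)-g_y(r)}\,dy.\;}\tag{6}$$
All paths are extended by zero outside their intervals.

For positive crossing speeds we need one more ingredient. Let $\zeta_j$ be uniform on $(0,1)$ and $\xi_j$ standard normal, all independent. Starting from $v_0=v$ and $\tau_0=\tau$, put
$$v_j=\zeta_j^2\,v_{j-1},\qquad \frac1{\tau_j}=\frac1{\tau_{j-1}}+\frac{\xi_j^2}{4v_j^2}.\tag{7}$$
Given these variables, let $e_j$ be independent standard Brownian excursions on $[\tau_{j+1},\tau_j]$, and define on $[0,\tau]$
$$X^{\tau,v}(r)=\sum_{j\ge0}\Big[(v_j-v_{j+1})\,r\,(1-r/\tau_j)_+^2+\mathcal Te_j(r)\Big].\tag{8}$$

**Theorem 1.** *Consider the positive bridge on $[0,\tau]$ with speeds $v,w>0$.*

*(i) As $v,w\to0$, it converges in law in $C[0,\tau]$ to $\mathcal Te$, where $e$ is a standard Brownian excursion of duration $\tau$.*

*(ii) For fixed $v,w$, draw $(v',r')\in(0,v)\times(0,\tau)$ with density proportional to*
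$$\frac{\sqrt{v'}}{r'^{3/2}\sqrt{\tau-r'}}\exp\Big(\frac{2v'(v'-w)}{\tau}-\frac{2v'^2}{r'}-\frac{2w^2}{\tau-r'}\Big).\tag{9}$$
*Then the positive bridge has the law of*
$$r\mapsto(v-v')\,r\,(1-r/\tau)^2+X^{r',v'}(r)+\tilde X^{\tau-r',w}(\tau-r),$$
*where the last two terms are conditionally independent copies of Eq. (8).*

*(iii) The map $\mathcal T$ is one-to-one. Let $I_a(r)$ be the component containing $r$ of the set on which $\mathcal Te(r)+ar^2$ exceeds its convex minorant, or the empty set if there is none. Then $e(r)=\int_0^\infty|I_a(r)|\,da$.*

Thus a differentiable path conditioned to avoid the threshold is built from the corresponding paths for white noise. With Eqs. (4) and (5), the theorem expresses the FPT density for every smooth stimulus as an average over explicit paths that depend on neither the stimulus nor the time constants.

## 4 Exact level-crossing theory for a moving barrier

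### 4.1 The pair function of tangencies

In this section, $U$ is any potential of the form (2) with $p,q\ge0$ and $c$ smooth, such that $q>0$ or $c\ge0$. This includes the neuron model. A tangency is a crossing with zero speed, so we consider
$$J(s,v;t)=\frac{\pi}{12}\lim_{w\to0}\frac{k(s,v;t,w)}{\sqrt w},\qquad G(s,t)=\lim_{v\to0}\frac{J(s,v;t)}{\sqrt v}.\tag{10}$$
For $U=0$, Eq. (3) gives
$$G_0(\tau)=(2\pi\tau^5)^{-1/2},\qquad J_0(\tau,v)=\sqrt v\,G_0(\tau)\,e^{-2v^2/\tau}.$$
We write $H=\tau G$, $H_0=\tau G_0$ and $R=H-H_0$.

Let $\mathcal N$ be the space of solutions of $\omega''''-p\omega''+q\omega=0$. An element with double zeros at $s$ and $t$ satisfies $\int_s^t(\omega''^2+p\omega'^2+q\omega^2)=0$ and vanishes. Hence values and slopes at $s$ and $t$ can be prescribed uniquely.

Let $\varphi_{s,t},\theta_{s,t}\in\mathcal N$ vanish at $s$ and $t$, with slopes $(1,-1)$ and $(1,0)$ there, respectively. For $p=q=0$, they are
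$$\varphi^0_{s,t}(r)=(r-s)(t-r)/\tau,\qquad\theta^0_{s,t}(r)=(r-s)(t-r)^2/\tau^2.$$
Finally, put
$$\varepsilon(s,r,t)=\frac{\varphi_{s,t}(r)}{\varphi^0_{s,t}(r)}-1,\qquad B(s,t)=\int_s^tc\,\varphi_{s,t}.$$

### 4.2 The closed equation

**Theorem 2.** *Let $U$ be as in Sec. 4.1.*

*(i) The limits (10) exist as distributions in $t>s$.*

*(ii) $R$ is continuous and is the unique locally bounded solution on $\{s\le t\}$ of*
$$R(s,t)=\iint_{s<s'<t'<t}\frac{\mathcal F(s',t')\,ds'\,dt'}{\sqrt{8\pi}\,(s'-s+t-t')^{3/2}},\tag{11}$$
$$\mathcal F(s,t)=\int_s^t\big[R(s,r)R(r,t)+\varepsilon(s,r,t)H(s,r)H(r,t)\big]dr-B(s,t)H(s,t).$$
*Iteration from $R=0$ converges uniformly on bounded time intervals.*

*(iii) Let $t_j=s+\tau_j$, with $(v_j,\tau_j)$ from Eq. (7), and let $\theta_j=\theta_{s,t_j}$. For almost every $t$,*
$$\frac{J(s,v;t)}{J_0(\tau,v)}=\mathbb E\prod_{j\ge0}e^{A_j}\,\frac{\theta_j(t_{j+1})\,G(t_{j+1},t_j)}{\theta^0_j(t_{j+1})\,G_0(t_j-t_{j+1})},\tag{12}$$
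$$A_j=\tfrac12\Big(\theta_j''(s)+\frac4{\tau_j}\Big)(v_j^2-v_{j+1}^2)-(v_j-v_{j+1})\int_s^{t_j}c\,\theta_j.$$
*Let $J^*(s;t,w)$ be $J(-t,w;-s)$ computed with $c(-\,\cdot)$ in place of $c$. With $\theta=\theta_{s,t}$, for almost every $(t,w)$,*
$$k=\frac{12}{\pi}\int_0^v\!dv'\,e^{\frac12\theta''(s)(v^2-v'^2)+(\theta''(t)w-\int_s^tc\theta)(v-v')}\int_s^t\!J(s,v';r)\,\theta(r)\,J^*(r;t,w)\,dr.\tag{13}$$

The stimulus enters Eq. (11) only through $B$. For the neuron, $b(t)=\mathbb EX_t$ is the rescaled moving boundary of [4], and $c=-(b''''-pb''+qb)$. Integration by parts shows that $B(s,t)$ depends only on $b$, $\dot b$ and $\ddot b$ at the two times $s$ and $t$.

## 5 Discussion

The decoupling approximation of [4] expresses higher-order correlations of upcrossings through pairs. Theorem 2 shows that a pair theory is exact if the events are tangencies. The reason is that an upcrossing leaves the velocity undetermined, whereas a tangency fixes the whole state.

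Theorem 1 explains the quadratic form of the equation. For $p=q=0$, Eq. (11) says that a finite binary tree has one more leaf than branch points (Appendix C).

The results have three limits. First, the exact hazard rate depends on the history of the stimulus, so it does not replace the local link functions of [3, 4] when numerical speed matters. Second, we treat one interval with a prescribed initial noise distribution, not correlations between intervals. Third, for noise with several filters a tangency no longer fixes the state, and the argument does not apply.

## Appendix A. Solutions near a tangency

Here $Z=(X,Y)$ is the random acceleration process started at time $s$ from $z=(x,v)$, and $T$ is the first later zero of $X$. Almost surely $T<\infty$, and $Z$ never reaches the origin [5]. Put
$$\Omega=\{x\ge0\}\setminus\{(0,0)\},\qquad\Sigma=\{x=0,\ v<0\},\qquad\rho=(x^2+v^6)^{1/6},$$
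$$L=v\partial_x+\tfrac12\partial_v^2,\qquad\mathcal D=\partial_t+L-U.$$
All bounds are uniform on bounded time intervals. In particular, $U\ge-C$ on $\Omega$.

A function is *regular* if it is smooth on $\mathbb R\times\Omega$, vanishes for large $t$, and each of its derivatives grows at most polynomially as $\rho\to\infty$. It is *flat* where all its derivatives vanish. The notation $u=O(\rho^\kappa)$ refers to $\rho\to0$ and includes the bounds $|\partial_t^l\partial_x^i\partial_v^ju|\le C\rho^{\kappa-3i-j}$.

We use the explicit harmonic function $h$ of [12]; see also [19, Eq. (4) and Lemma 4]. It is smooth on $\Omega$ and flat on $\Sigma$. It satisfies $Lh=0$, $h(\delta^3x,\delta v)=\delta^{1/2}h(x,v)$, and $h(0,v)=\sqrt v$ for $v>0$. Both $h$ and $h_x$ are positive off $\Sigma$.

**Lemma 1.** *Let $\sigma_\delta$ be the hitting time of $\{\rho\le\delta\}$. Then $\mathbb P_z(\sigma_\delta<T)\le C(\delta/\rho(z))^{5/2}$. If $u$ is regular, $\mathcal Du=0$ and $u=0$ on $\Sigma$, then*
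$$u(s,z)=\mathbb E\big[e^{-\int_s^{\sigma_\delta}U}u(\sigma_\delta,Z_{\sigma_\delta});\ \sigma_\delta<T\big].\tag{14}$$
*If in addition $u=O(\rho^{-9/4})$, then $u=0$.*

*Proof.* The function $h_x(x+\delta^3,v)$ is positive and $L$-harmonic on $\Omega$. It is at most $C\rho^{-5/2}$ everywhere and at least $\delta^{-5/2}/C$ on $\{\rho\le\delta\}$. Optional stopping gives the bound. Eq. (14) is Itô's formula, and $\delta\to0$ gives the last claim. ∎

**Lemma 2.** *Let $f=O(\rho^{-1/2})$ be regular, and flat on $\mathbb R\times\Sigma$ outside a compact subset. Then*
$$u(s,z)=\mathcal Pf(s,z):=\mathbb E\int_s^Te^{-\int_s^tU}f(t,Z_t)\,dt$$
*is regular, solves $\mathcal Du=-f$ and vanishes on $\Sigma$. It is flat on $\Sigma$ outside that compact subset, and $u=\gamma(t)h+O(\rho^{3/4})$ with $\gamma$ smooth.*

*Proof. Step 1: regularity.* We have $\mathbb E|Y_t|^{-1/2}\le C(t-s)^{-1/4}$. After shifting the starting time to zero, we may differentiate in $s$ under the expectation. So $u$ and its time derivatives are bounded near the origin, grow polynomially, and tend to zero on $\Sigma$.

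For the other derivatives, apply Hörmander's interior estimates on the cylinders
$$|t-t_0|<\delta^2,\qquad|x-x_0-v_0(t-t_0)|<\delta^3,\qquad|v-v_0|<\delta,$$
with $\delta$ a small multiple of $\min(\rho,\rho^{-3})$ at the center. After a Galilean translation and rescaling, the coefficients are uniformly bounded in $C^\infty$. If a cylinder meets $x=0$, then $v$ has a fixed sign in it, and we first extend $u$ to a solution in the whole cylinder:

- If $v<0$, extend $u$ and $f$ by zero. Near the exceptional compact set, first subtract a smooth function whose Taylor series in $x$ is the one dictated by the equation.
- If $v>0$, extend $f$ smoothly. Extend $u$ by the Feynman–Kac formula for the cylinder, with exit value zero in $x<0$. Since $X$ increases in the cylinder, the values in $x\ge0$ are unchanged.

This proves regularity and flatness.

*Step 2: the line $v=0$.* Fix $t$ and a smooth cutoff $\chi$, supported in $\{\rho\le1\}$ and equal to $1$ near the origin. Then $\hat f=-L(\chi u)$ satisfies $|\hat f|\le C\rho^{-1/2}1_{\rho\le1}$. The bounds below show that $\int^T|\hat f(Z)|$ is integrable, so Itô's formula gives $\chi u=\mathbb E\int^T\hat f(Z)$.

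As in [20], we observe $X$ at the inverse local time of $Y$ at zero. This gives a symmetric $1/3$-stable process. Since $X$ is monotone during each excursion of $Y$, the time $T$ falls in the excursion in which this process leaves $(0,\infty)$.

Let $\bar f(y)$ be the Itô-measure mean of $\int\hat f(Z)$ over one excursion from $(y,0)$, stopped at $T$. The occupation measure of excursions is a multiple of Lebesgue measure, so $\bar f$ is bounded. For $y>2$, an excursion must have area at least $y-1$ to reach the support of $\hat f$, and its expected contribution afterwards is bounded. Thus $|\bar f(y)|\le C(1+y)^{-1/3}$.

The compensation formula and the Green function of the half-line [21, Theorem VI.20] give
$$\chi u(x,0)=C\int_0^x(x-a)^{-5/6}M(a)\,da,\qquad M(a)=\int_a^\infty(y-a)^{-5/6}\bar f(y)\,dy.$$
Because $\bar f$ is bounded, $|M(a)-M(0)|\le Ca^{1/6}$. Hence $\Delta=\chi u-\gamma h$, with $\gamma$ a fixed multiple of $M(0)$, satisfies
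$$|\Delta(x,0)|\le C\min(\rho,\rho^{1/2})\le C\rho^{3/4}.$$

*Step 3: general points.* Let $\sigma$ be the first zero of $Y$. The probability that $\sigma-s>N^2$, or that $|Y|$ reaches $N$ before $\sigma$, is at most $C|v|/N$. So $\mathbb P_z(\sup_{[s,\sigma]}\rho(Z)>N)\le C\rho(z)/N$. This justifies optional stopping for $h$ and yields, for $\rho(z)\le1$,
$$|\Delta(z)|\le C\,\mathbb E\rho(Z_\sigma)^{3/4}+C\int_0^1\frac{\min(|v|,v')}{\sqrt{v'}}\,dv'\le C\rho(z)^{3/4}.$$
The construction is linear in $\hat f$ and applies to all its time derivatives, so $\gamma$ is smooth. Finally, $\mathcal D(u-\gamma h)=O(\rho^{-1/2})$, and Step 1 gives the derivative bounds for the remainder. ∎

We now define two families of regular solutions of $\mathcal Du=0$.

Let $m(t)$ be smooth and zero for large $t$, and put $\psi^\flat=\chi(mh_x+m'h_v)$. Since $Lh_x=0$ and $Lh_v=-h_x$, we have $\mathcal D\psi^\flat=O(\rho^{-1/2})$. Therefore $\psi[m]=\psi^\flat+\mathcal P\mathcal D\psi^\flat$ is a solution, flat on $\Sigma$, with
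$$\psi[m]=mh_x+m'h_v+(\mathcal Gm)\,h+O(\rho^{3/4}).\tag{15}$$
This defines a linear operator $\mathcal G$.

For $n\in C_c^\infty(\mathbb R\times(0,\infty))$, put
$$u[n]=\mathbb E\big[e^{-\int_s^TU}n(T,-Y_T)\big].$$
It equals $\tilde n+\mathcal P\mathcal D\tilde n$, where $\tilde n\in C_c^\infty(\mathbb R\times\Omega)$ extends the boundary data, so Lemma 2 applies. Moreover, $u[n](s,0,v)=\iint nwk\,dt\,dw$ and $0\le k\le e^{C\tau}k_0$. The coefficient of $h$ in $u[n]$ at time $s$ therefore has the form
$$\lim_{v\to0}\iint\frac{nwk}{\sqrt v}\,dt\,dw=\frac{12}\pi\iint nw\,J^*(s;t,w)\,dt\,dw,\qquad0\le J^*\le e^{C\tau}J_0(\tau,w).\tag{16}$$
For the moment, Eq. (16) is the definition of $J^*$.

## Appendix B. Proof of Theorem 2

### B.1 Symmetries

By Eqs. (14) and (15),
$$\psi[m](s,z)=\lim_{\delta\to0}\mathbb E\big[e^{-\int_s^{\sigma_\delta}U}m(\sigma_\delta)\,h_x(Z_{\sigma_\delta});\ \sigma_\delta<T\big].$$
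Thus $\psi[m](s,0,v)=\int m(t)\,J(s,v;dt)$ for a positive measure $J$ on $[s,\infty)$. It is at most $e^{C\tau}$ times the corresponding measure for $U=0$. It has no atom at $s$, by Lemma 1 and the Markov property at $\sigma_{v/2}$. We take this as the definition of $J$ and recover Eq. (10) in B.2.

Fix $s$. Direct computation shows that, for $\omega\in\mathcal N$, the operator
$$N_\omega=\omega\,\partial_x+\omega'\partial_v-\omega''v+(\omega'''-p\omega')x-\int_s^tc\,\omega$$
commutes with $\mathcal D$. By Eq. (15),
$$N_\omega\psi[m]=\omega m\,h_{xx}+(\omega m)'h_{xv}+\Big(\omega\,\mathcal Gm-m\int_s^tc\,\omega\Big)h_x+O(\rho^{-9/4}).$$

Let $\omega_t=\sum_ia_i(t)\beta_i$, where $(\beta_i)$ is a basis of $\mathcal N$, be a smooth family for $t>s$ with $\omega_t(t)=0$. Let $m\in C_c^\infty(s,\infty)$. In $\sum_iN_{\beta_i}\psi[a_im]$, the two most singular terms cancel. By Lemma 1, this sum equals $\psi[\tilde m]$, where
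$$\tilde m(r)=\mathcal G[\omega_\cdot(r)\,m](r)-m(r)\int_s^rc\,\omega_r$$
and the dot marks the variable of the test function. At time $s$, the identity reads
$$\partial_x\psi[\omega_\cdot(s)m]+\partial_v\psi[\omega_\cdot'(s)m]-v\,\psi[\omega_\cdot''(s)m]+x\,\psi[(\omega_\cdot'''-p\omega_\cdot')(s)m]=\psi[\tilde m].\tag{17}$$

Next consider $\sum_iN_{\beta_i}u[a_in]$, with $n$ supported in $t>s$. On $\Sigma$, the $x$-derivatives follow from $\mathcal Du=0$. Since $\sum_ia_i'(t)\beta_i(t)=-\omega_t'(t)$, the boundary value of the sum is
$$\hat n=-\omega_t'(t)\,\frac{\partial_w(wn)}w+\Big(\omega_t''(t)\,w-\int_s^tc\,\omega_t\Big)n.$$
Near the origin, the sum is $m_nh_x+O(\rho^{-9/4})$, with
$$m_n(r)=\frac{12}\pi\iint\omega_t(r)\,nw\,J^*(r;t,w)\,dt\,dw.$$
By Lemma 1, the sum equals $u[\hat n]+\psi[m_n]$.

Suppose also that $\omega_t(s)=0$, and evaluate at $(s,0,v)$. Writing $\omega=\omega_t$, we obtain, as distributions in $(t,w)$,
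$$\Big[\omega'(s)\partial_v-\omega'(t)\partial_w-\omega''(s)v-\omega''(t)w+\int_s^tc\,\omega\Big]k=\frac{12}\pi\int_s^tJ(s,v;dr)\,\omega(r)\,J^*(r;t,w).\tag{18}$$

### B.2 Identification of the kernels

*The case $U=0$.* Here $J^*=J_0$. Take $s=0$ and $\omega=\theta^0$ in Eq. (18). By Eq. (3), $t^2$ times the left side is
$$3\sqrt2\,\pi^{-3/2}\sqrt{w/(vt)}\;e^{-2(v+w)^2/t}.$$
The right side times $t^2$ is $12/\pi$ times the convolution of $rJ(dr)$ with $r^2J_0(r,w)$. Hence $rJ(dr)$ has the Laplace transform $\lambda\mapsto e^{-2v\sqrt{2\lambda}}/(2\sqrt v)$, which means that $J=J_0$. Expanding $\int mJ_0\,dt$ for small $v$ and comparing with Eq. (15) gives
$$\mathcal G_0m(s)=\int_s^\infty\big[m(t)-m(s)-\tau m'(s)\big]\,G_0(\tau)\,dt.$$

*General $U$.* The measure $J$ now has a density between $0$ and $e^{C\tau}J_0$. With the subscript $0$ referring to $U=0$, Lemma 1 gives
$$\psi[m]-\psi_0[m]=-\mathcal P(U\psi_0[m]).$$
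For $m\ge0$, the modulus is at most $C\,\mathcal P_0\big((v^2+x+x^2)\psi_0[m]\big)$. The same holds for $u[n]$ with $n\ge0$.

Evaluate each of the three majorants at $(s,0,v)$, or take its coefficient of $h$. By Lemma 2, this gives finite positive linear functionals of $m$ or $n$, that is, locally finite measures. They are covariant under time translation and scaling. In particular, the coefficients of $h$ for $\psi$ are multiples of $\tau^jG_0\,dt$ with $j=2,\frac52,4$; scaling excludes an atom at $\tau=0$.

So $\mathcal G-\mathcal G_0$ is an integral operator. We call its kernel $G-G_0$. Taking absolutely continuous parts of the other majorants, we have
$$\Big|\frac G{G_0}-1\Big|\le C\tau^2,\qquad\Big|\frac J{J_0}-1\Big|\le C\tau^2\vartheta\Big(\frac{v^2}\tau\Big),\qquad\Big|\frac{J^*}{J_0}-1\Big|\le C\tau^2\vartheta\Big(\frac{w^2}\tau\Big),\tag{19}$$
for a function $\vartheta$ that is finite almost everywhere. For $m$ vanishing near $s$, Eq. (15) now gives the second limit in Eq. (10). It follows that $0\le G\le e^{C\tau}G_0$.

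For the first limit, use Eq. (18) with $\omega'(s)=0$ and $\omega'(t)=-1$. Integrate against $m\in C_c^\infty(s,\infty)$ and over $0<w<\delta$. Since $k\le C\sqrt w$, the left side is $\int m(t)\,k(s,v;t,\delta)\,dt$, up to an error of order $\delta^{3/2}$.

On the right, substitute $t=r+\delta^2a$ and $w=\delta w'$. Then $\omega_t(r)\sim\delta^2a$. Use Eq. (19), dominated convergence and
$$\int_0^1dw'\int_0^\infty a\,J_0(a,w')\,da=1.$$
The result is $\frac{12}\pi\sqrt\delta\,\big(\int mJ\,dr+o(1)\big)$. This proves (i).

The time reversal of a positive bridge is the positive bridge with $v$ and $w$ exchanged. Comparing Eqs. (10) and (16) shows that $J^*$ agrees almost everywhere with the function defined in (iii).

### B.3 The closed equation

Since $m$ vanishes near $s$, the last two terms on the left of Eq. (17) are $O(\rho^{3/2})$. For $\omega_t=\varphi_{s,t}$, we get
$$\partial_v\psi[m]=\psi[\tilde m]+O(\rho^{3/2}).$$
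A second family with $\omega_t(s)=1$ and $\omega_t'(s)=0$ gives $\partial_x\psi[m]=\psi[\hat m]+O(\rho^{3/2})$ for some $\hat m$. Equality of the mixed derivatives implies
$$\partial_x\psi[\tilde m]=\partial_v\psi[\hat m]+O(\rho^{-3/2}).$$
By Eq. (15), the only term of degree $-5/2$ is $(\mathcal G\tilde m)(s)\,h_x$ on the left. Therefore
$$\mathcal G\tilde m(s)=0.\tag{20}$$

To rewrite Eq. (20), put $\mathcal Hm(r)=\mathcal G[(\cdot-r)m](r)$. Then $\mathcal H=-D+R$, where $R$ acts as an integral operator and
$$Dm(r)=-\int_r^\infty[m(t)-m(r)]\,H_0(t-r)\,dt,\qquad D^2m=-2m'.$$
Rescaling $[s,t]$ to the unit interval shows that $|\varepsilon|\le C(r-s)(t-r)$ and $|B|\le C\tau^2$. By Eq. (19), $R$ is locally bounded, and hence so is $\mathcal F$.

Replace $m$ by $(t-s)m$. Then
$$\tilde m(r)=(r-s)\Big[\mathcal Hm(r)+\int_r^\infty\varepsilon(s,r,t)H(r,t)m(t)\,dt-B(s,r)m(r)\Big].$$
The last two terms in the bracket vanish at $r=s$, and $D^2m(s)=0$. So Eq. (20) becomes
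$$(D_s+D_t^*)R=\mathcal F\qquad\text{for }s<t,$$
where $D^*$ is the adjoint of $D$.

Extend $R$ and $\mathcal F$ by zero to $s>t$. The difference of the two sides is then supported on the diagonal. It lies in $H^{-1/2}_{\rm loc}(\mathbb R^2)$, because $R$ is locally bounded and $D$ has order $1/2$. This space contains no nonzero distribution supported on a line, so the equation holds everywhere.

Let $\ell_y(a)=y(2\pi a^3)^{-1/2}e^{-y^2/2a}$ be the Brownian hitting-time density, with Laplace transform $e^{-y\sqrt{2\lambda}}$. The symbol of $D_s+D_t^*$ is $\sqrt{2\lambda_1}+\sqrt{2\lambda_2}$, so its inverse has the kernel
$$\int_0^\infty\ell_y(s'-s)\,\ell_y(t-t')\,dy=\frac1{\sqrt{8\pi}\,(s'-s+t-t')^{3/2}}.\tag{21}$$
All convolutions involve only the bounded triangle $s\le s'\le t'\le t$. This proves Eq. (11) almost everywhere. Its right side is continuous, and it represents $\mathcal G$ for every $s$ because $\mathcal Gm$ is continuous.

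On a bounded time interval, use the norm $\sup e^{-\Lambda\tau}|R|$. On the unit ball, the map $R\mapsto\mathcal F$ is bounded and Lipschitz, uniformly in $\Lambda\ge0$. The outer integral in Eq. (11) has norm at most $C\Lambda^{-1/2}$. For large $\Lambda$, the iteration is thus a contraction of the unit ball. Any bounded solution satisfies $|R|\le C\sqrt\tau$ and lies in this ball for large $\Lambda$. This proves (ii).

### B.4 From tangencies to crossings

With $\omega=\theta$, Eq. (18) is a linear ordinary differential equation in $v$. Since $k\to0$ as $v\to0$, its solution is Eq. (13).

Similarly, Eq. (17) at $x=0$ gives
$$\Big[\partial_v-\theta''(s)v+\int_s^tc\,\theta\Big]J(s,v;t)=\int_s^tJ(s,v;r)\,\theta(r)\,G(r,t)\,dr.$$
The integral converges because $\theta$ has a double zero at $t$. Put $Q=J/J_0$ and substitute $1/(r-s)=1/\tau+\xi^2/(4v^2)$. The equation becomes
$$\partial_vQ(v,t)=\frac1{2v}\,\mathbb E\Big[\frac{\theta(r)\,G(r,t)}{\theta^0(r)\,G_0(t-r)}Q(v,r)-Q(v,t)\Big]+\Big[\Big(\theta''(s)+\frac4\tau\Big)v-\int_s^tc\,\theta\Big]Q(v,t),$$
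with $\xi$ standard normal. By rescaling, $\theta''(s)+4/\tau$ is bounded and $|\theta(r)/\theta^0(r)-1|\le C(r-s)$.

For $v\ge\delta$, this is a Feynman–Kac equation with bounded coefficients for the jump process (7). Indeed, the $v_j$ with $j\ge1$ are the points of a Poisson process of intensity $dv'/(2v')$ on $(0,v)$. Thus $Q(v,t)$ is the expectation of the product in Eq. (12), stopped at speed $\delta$, times $Q(\delta,s+\tau(\delta))$. Here $\tau(\delta)=\tau_j$ for $v_{j+1}<\delta\le v_j$.

It remains to let $\delta\to0$. The factor $Q$ is bounded, and the stopped products are bounded by
$$C\exp\Big(C\sum_{j\ge1}\min(\tau,4v_j^2/\xi_j^2)\Big).$$
This is integrable by Campbell's formula, since $\mathbb E\min(\tau,4v'^2/\xi^2)\le Cv'$. In particular $\sum_j\tau_j<\infty$, so the infinite product converges and $\tau(\delta)\to0$. Finally,
$$\frac{\delta^2}{\tau(\delta)}=\frac{\delta^2}\tau+\sum_{j\ge1,\ v_j\ge\delta}\frac{\xi_j^2}{4(v_j/\delta)^2}.$$
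The points $v_j/\delta$ in this sum are Poisson with intensity $da/(2a)$ on $(1,v/\delta)$, so the variable converges in law. The points in $(1,N)$ contribute an independent summand that has a density, except on an event of probability $N^{-1/2}$. The convergence therefore holds in total variation, and the limit has a density.

Hence $\vartheta(\delta^2/\tau(\delta))$ is tight. By Eq. (19), $Q(\delta,s+\tau(\delta))\to1$ in probability. This proves Eq. (12). ∎

## Appendix C. Proof of Theorem 1

### C.1 Brownian excursions solve the closed equation

Take $p=q=0$ and a smooth $c\ge0$, so that $\varepsilon=0$. For a Brownian excursion $e$ on $[s,t]$, define
$$\tilde H(s,t)=H_0(\tau)\,\mathbb E\,e^{-\int c\,\mathcal Te},\qquad\tilde R=\tilde H-H_0.$$
By scaling, $|\tilde R|\le C\tau$. We show that $\tilde R$ solves Eq. (11).

Normalize the Itô measure $\mathbf n$ of positive excursions so that the duration has density $H_0$. We use Bismut's decomposition [22, Theorem XII.4.7]. Under $\mathbf n(de)\,dr$, the height $e(r)$ has measure $2\,dy$. Given this height, the two halves of $e$ seen from $r$ are independent Brownian motions run until they hit zero. Their excursions above their running minima are Poisson with intensity $dy\,\mathbf n$.

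Apply the Markov property at an intermediate level, and in the second case below also the Mecke formula. After dividing by the length of the subexcursion that contains $r$, we obtain two intensities under $\mathbf n$:

- Levels $y$, together with a subexcursion $e'$ above $y$, have intensity $dy\,\mathbf n(de')$.
- Local minima at level $y$, together with the two adjacent subexcursions $e',e''$, have intensity $dy\,\mathbf n(de')\,\mathbf n(de'')$.

In both cases, the remaining durations on the left and on the right are independent, each with density $\ell_y$.

By Eq. (6), $\int c\,\mathcal Te=\int_0^\infty dy\sum_IB(I)$, where $I$ runs over the components of $\{e>y\}$. Given $e$, mark the pairs $(y,I)$ by a Poisson process of intensity $B(I)\,dy$. There are finitely many marks. Excursions without marks have the duration density $\tilde H$, and those with marks have the density $-\tilde R$.

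Let $N_1$ count the marks whose subexcursion carries no further mark. Let $N_2$ count the local minima for which both adjacent subexcursions carry marks. The local minima of $e$ have distinct values, so $N_1$ and $N_2$ count the leaves and branch points of a binary tree. Hence $N_1-N_2$ is $1$ if there is a mark and $0$ otherwise.

Integrating this identity with respect to $\mathbf n$ gives
$$-\tilde R(s,t)=\int_0^\infty\!dy\iint\ell_y(s'-s)\,\ell_y(t-t')\Big[B\tilde H(s',t')-\int_{s'}^{t'}\tilde R(s',r)\tilde R(r,t')\,dr\Big]ds'\,dt'.$$
By Eq. (21), this is Eq. (11). Uniqueness in Theorem 2 yields
$$\frac{G(s,t)}{G_0(\tau)}=\mathbb E\,e^{-\int c\,\mathcal Te}.\tag{22}$$

### C.2 Positive bridges

For $p=q=0$, we have $\theta=\theta^0$, $\theta''(s)=-4/\tau$ and $\theta''(t)=2/\tau$. Inserting Eq. (22) into Eq. (12) gives
$$\frac{J(s,v;t)}{J_0(\tau,v)}=\mathbb E\exp\Big(-\int_0^\tau c(s+r)\,X^{\tau,v}(r)\,dr\Big).$$
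The same holds for $J^*$ with the reversed path.

Insert both formulas into Eq. (13) and divide by $k_0$. For $c=0$, the integrand is a probability density in the two integration variables, proportional to Eq. (9). For general $c$, we find that $k/k_0$ is the expectation of $e^{-\int cX}$ for the path in (ii). This holds for almost every $(\tau,w)$, and by continuity for all.

By Eq. (4), $k/k_0$ is also the expectation of $e^{-\int cX}$ for the positive bridge. These Laplace functionals, for all smooth $c\ge0$, determine the law of a nonnegative continuous path. This proves (ii).

Now let $v,w\to0$. Apart from factors independent of $r'$, the density (9) has mass of order $1/v'$ near $r'=0$ and bounded mass elsewhere. So $r'\to0$ in probability.

In $\tilde X^{\tau-r',w}$, we have $\tau_1\le4w^2/\xi_1^2\to0$. Its first excursion therefore fills all of $[0,\tau]$ except for a vanishing length. The cubic arcs are bounded by $(v+w)\tau$ in total. The other excursions have vanishing total length, and one of length $a$ satisfies $\mathbb E\sup\mathcal Te\le Ca^{3/2}$. They vanish uniformly in probability, which proves (i).

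### C.3 The inverse map

For each $r$, replace the level $y<e(r)$ by the stage
$$a=\int_0^y\frac{dy'}{d_{y'}(r)-g_{y'}(r)}.$$
This value is the same for all points of the interval $(g_y(r),d_y(r))$. The intervals of a given stage are disjoint, and they shrink as $a$ increases. Eq. (6) becomes
$$\mathcal Te(r)=\int_0^\infty(r-g)(d-r)\,da,$$
where the integrand is zero if $r$ lies in no interval of stage $a$.

At each stage, $r^2+(r-g)(d-r)$ is the linear interpolation of $r^2$ across the intervals, so it is convex. Its integral over the stages from $0$ to $a$ is therefore convex, and it is affine on each interval of stage $a$. This integral equals $\mathcal Te+ar^2$ outside these intervals and is strictly smaller inside them. Hence it is the convex minorant, and $I_a(r)=(g,d)$. Since $dy=(d-g)\,da$, part (iii) follows. ∎
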